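# Conditional Depth Lower Bounds for Recovering Stable Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Cluster Component algorithm (SCC) of Monath et al. builds a hierarchy in parallel rounds and provably recovers $\delta$-separated clusterings. Sequential average linkage recovers more: every clustering that is weakly or strongly stable in the sense of Balcan, Blum and Vempala. We ask how much of this guarantee any parallel algorithm can keep.

We first show that SCC, with thresholds of ratio $1+\gamma$, recovers every clustering that is stable with margin $\gamma$. On $N$ points whose distances are small integers within a factor two of each other, this takes depth $\gamma^{-1}\operatorname{polylog}(N/\gamma)$. We then prove lower bounds on such inputs for all deterministic, uniform, polynomial-size circuits, whatever tree they output. Under weak stability, the exponent of $1/\gamma$ cannot be lowered unless P is contained in polylogarithmic space. Under strong stability, depth $\gamma^{-o(1)}\operatorname{polylog}(N/\gamma)$ is impossible unless every problem in P can be solved in space $n^\varepsilon$ for every $\varepsilon>0$. The second bound uses a Reed–Muller code to store an entire computation in one stable cluster.

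## 1 Introduction

A hierarchical clustering is useful when the clusters one cares about appear among its nodes. Hierarchical agglomerative clustering (HAC) with average linkage has a broad guarantee of this kind. Call a clustering *strongly stable* if every proper part of a cluster is closer, on average, to the rest of that cluster than to anything outside it. HAC recovers every such clustering, and it also succeeds under a relaxation called *weak stability* [2].

HAC makes one merge at a time. SCC [1] merges whole components of a nearest-neighbor graph at once, and limits the merging with an increasing sequence of thresholds. With doubling thresholds, Monath et al. prove that it recovers clusterings that are $\delta$-separated, for $\delta\ge6$ in a metric. They also point out that the costlier methods of Balcan et al. work under more flexible conditions. This leaves two questions. How far does the guarantee of SCC extend? Could another parallel algorithm extend it further?

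Computing the exact HAC tree is P-complete [3], but that does not answer the second question. A recovery algorithm may output any tree containing the target, and it is promised that the target is stable. The promise consists of exponentially many inequalities, and a hard instance must satisfy all of them.

We measure stability by a multiplicative margin $1+\gamma$. The depth bounds below concern deterministic uniform circuits of polynomial size. They hold on *narrow* inputs, whose dissimilarities are integer squared Euclidean distances, at most $1/\gamma$ and within a factor two of each other.

**What SCC achieves (§3.1)**

- Thresholds of ratio $1+\gamma$ recover every weakly stable clustering of margin $\gamma$. On narrow inputs the depth is $\gamma^{-1}\operatorname{polylog}(N/\gamma)$.

**What no parallel algorithm achieves (§3.2 and §3.3)**

- Under weak stability, depth $\gamma^{-(1-\varepsilon)}\operatorname{polylog}(N/\gamma)$ for any fixed $\varepsilon>0$ would place P in polylogarithmic space. This holds even for clusters of at most three points.
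- Under strong stability, some positive power of $1/\gamma$ is still needed, provided that some problem in P needs polynomial space. The power we obtain depends on the polylogarithmic factor allowed.

The lower bounds concern depth. They do not bound the rounds of distributed models in which local computation is free.

## 2 Stable Clusterings and Parallel Recovery

### 2.1 Definitions

A dataset $X$ has $N$ points and a symmetric, positive dissimilarity $d$ on distinct pairs. Its aspect ratio is $\Delta=d_{\max}/d_{\min}$. For disjoint nonempty sets, $d(A,B)$ is the average dissimilarity over $A\times B$, and $d(A,\emptyset)=\infty$. Logarithms are to base two unless marked.

A *hierarchy* is a family of subsets of $X$ that includes $X$ and all singletons, and in which any two members are nested or disjoint. It *recovers* a partition $\mathbb S^\star$ if every cluster of $\mathbb S^\star$ is a member.

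**Definition 1 [Strong stability].** A partition $\mathbb S^\star$ is *$\gamma$-strongly stable* if, for all $C\in\mathbb S^\star$, nonempty $A\subsetneq C$ and $y\notin C$,
$$d(A,y)\ge(1+\gamma)\,d(A,C\setminus A).$$

**Definition 2 [Weak stability].** A partition $\mathbb S^\star$ is *$\gamma$-weakly stable* if, for all distinct $C,C'\in\mathbb S^\star$ and nonempty $A\subseteq C$, $A'\subseteq C'$ with $(A,A')\ne(C,C')$,
$$d(A,A')\ge(1+\gamma)\min\{d(A,C\setminus A),\ d(A',C'\setminus A')\}.$$

These are the conditions of [2], with a margin $\gamma>0$ in place of strict inequality. Averaging over $y\in A'$ shows that the first implies the second.

In a metric, a partition is *$\delta$-separated* [1, 7] if its clusters lie in balls of radius $R$ whose centers are at least $\delta R$ apart. Distances are then at most $2R$ within clusters and at least $(\delta-2)R$ across them. So for $\delta>4$ the partition is $\gamma$-strongly stable with $\gamma=(\delta-4)/2$. The value $\delta=6$ in [1] corresponds to $\gamma=1$.

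### 2.2 The Algorithm and the Model

SCC starts from the partition into singletons and uses thresholds $\tau_1<\dots<\tau_L$. In a round with threshold $\tau$, each part is joined to a nearest other part under average linkage, provided their linkage is at most $\tau$. Ties are broken arbitrarily. Each connected component then becomes one part. The threshold advances after a round with no merge. The output consists of $X$ and all parts ever formed.

**Definition 3 [Narrow input].** Let $1/\gamma$ be an integer. A dataset is *narrow* if its dissimilarities are integers, are the squared Euclidean distances of a point set, and satisfy $d_{\max}\le\min\{2d_{\min},1/\gamma\}$.

Since $\Delta\le2$, a narrow dissimilarity is also a metric. Narrow inputs therefore lie in both of the settings analyzed in [1].

**Definition 4 [Parallel recovery algorithm].** A *parallel recovery algorithm* is a family of Boolean circuits of fan-in two, one for each $N$ and each integer $1/\gamma$, constructible in space $O(\log(N/\gamma))$. A circuit reads the dissimilarity matrix of a narrow input and lists the incidence vectors of a hierarchy. The algorithm is *for weak (strong) stability* if this hierarchy recovers every $\gamma$-weakly (strongly) stable partition of the input.

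The circuits have size $\operatorname{poly}(N/\gamma)$, and their depth measures parallel time. We call a recovery problem *P-hard* if circuit evaluation reduces to it in the following sense. An instance is built in logarithmic space, and the value of the circuit can be read in logarithmic space from any hierarchy that recovers its target.

We use two complexity assumptions. The second implies the first.

**Assumption 1.** Some problem in P cannot be solved in polylogarithmic space.

**Assumption 2.** For some $\varepsilon>0$, some problem in P cannot be solved in space $O(n^\varepsilon)$.

## 3 Analysis

We begin with the upper bound and then turn to the two lower bounds. All proofs are in Appendix A.

### 3.1 Recovering Stable Clusterings

**Theorem 1.** *Run SCC with $\tau_i=(1+\gamma)^{i-1}d_{\min}$ for $1\le i\le L=1+\lceil\log_{1+\gamma}\Delta\rceil$. It takes at most $L(1+\log N)$ rounds and recovers every $\gamma$-weakly stable partition. On narrow inputs, it is a parallel recovery algorithm of depth $\gamma^{-1}\operatorname{polylog}(N/\gamma)$.*

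The proof is the argument of [2] with slack. Once a threshold is exhausted, all remaining linkages exceed it, so stability places every incorrect merge above the next threshold.

A better choice of thresholds saves at most a constant factor in their number, in the worst case. This needs no complexity assumption.

**Proposition 1.** *Let $0<\gamma\le0.1$ and $(1+\gamma)^k\ge1/\gamma$. There are $2k$ points on the line, with $\Delta\le(1+\gamma)^{3k}$, and a $\gamma$-weakly stable partition that SCC cannot recover with fewer than $k-1$ thresholds.*

### 3.2 Lower Bound under Weak Stability

**Theorem 2.** *Under Assumption 1, for all constants $\varepsilon\in(0,1)$ and $c\ge0$, no parallel recovery algorithm for weak stability has depth*
$$O\big(\gamma^{-(1-\varepsilon)}\log^c(N/\gamma)\big).$$
*Unconditionally, recovery on narrow inputs is P-hard with $\gamma=\Omega(1/N)$. Both statements hold even if only partitions into clusters of at most three points must be recovered.*

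Thus, under Assumption 1, SCC has the optimal exponent of $1/\gamma$. The proof has two steps. First, a circuit of depth $D$ becomes an instance of margin about $1/D$, so a faster recovery algorithm would make every circuit polynomially shallower. Second, applying this speed-up to its own output $O(\log\log n)$ times leaves a circuit of polylogarithmic depth.

The theorem also limits approximate HAC, in which each merge may have linkage up to $1+\eta$ times the current minimum.

**Corollary 1.** *Under Assumption 1, for all constants $\varepsilon\in(0,1)$ and $c\ge0$, circuits that are uniform as in Definition 4 cannot compute a $(1+\eta)$-approximate average-linkage tree in depth $O(\eta^{-(1-\varepsilon)}\log^c(N/\eta))$.*

### 3.3 Lower Bound under Strong Stability

Strong stability looks much easier to exploit in parallel. The nearest outside point of *any* proper part of a cluster belongs to that cluster, so the cluster can be grown from all of its points at once. Nevertheless, recovery remains hard. We first show this with an exponentially small margin.

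**Proposition 2.** *Recovering strongly stable partitions is P-hard for metrics with $O(N)$-bit integer distances, $\Delta\le2$ and margin $2^{-O(N)}$.*

This still allows depth polylogarithmic in $1/\gamma$, which would be an exponential improvement on SCC. Our main construction excludes it.

**Theorem 3.** *Consider parallel recovery algorithms for strong stability.*

1. *Under Assumption 1, none has depth $\operatorname{polylog}(N/\gamma)$.*
2. *Under Assumption 2, for every $c\ge0$ there is a $\beta>0$ such that none has depth $O(\gamma^{-\beta}\log^c(N/\gamma))$.*

In both constructions, points are statements about a computation. The true statements and one auxiliary point form a cluster, and the false statements are singletons.

The obstacle to a large margin is that a false AND gate with one true input feels half the attraction that a true AND gate does. Proposition 2 compensates by shrinking the weights geometrically from gate to gate. For Theorem 3, each statement instead describes a low-degree polynomial along a curve. A false statement then agrees with the truth on only an $O(1/n)$ fraction of the curve. This lets all $n$ steps of the computation use the same weights.

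## 4 Related Work

The stability conditions, and their recovery by average linkage, are due to Balcan, Blum and Vempala [2]. SCC [1] adds thresholds to the nearest-neighbor merging used in Affinity clustering [6].

The closest lower bounds concern the output of HAC. Dhulipala et al. [3] prove that exact average linkage on similarity graphs is P-complete. Using geometric thresholds, they also give a polylogarithmic-depth approximation for fixed accuracy and polynomial aspect ratio. Bateni et al. prove hardness for the comparator-circuit class CC, for average linkage on trees [4] and for centroid linkage in high dimension [5]. Our bounds apply to every algorithm that shares the recovery guarantee of HAC, whether or not it imitates the merges. We know of no earlier depth lower bound for this task.

Several ingredients are borrowed.

- Increasing gaps on a line are a familiar source of dependent merges; see [5].
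- The gadgets for Theorem 2 follow the style of hardness proofs for greedy algorithms [10].
- Condon [11] studies reductions that preserve polynomial parallel speed-ups. Lipton and Williams [12] give a related amplification argument for circuit evaluation.
- Geometrically decreasing gate weights appear in the P-completeness proof for maximum flow [13].
- Low-degree encodings of computations [14], decoding along quadratic curves [15], and passing claims between encoded layers [16] come from probabilistic proof systems.

What we add to the last group is an injective local update, which makes the true claims form a strongly stable set under a symmetric dissimilarity.

## 5 Conclusion

The recovery guarantee of SCC extends from separated to weakly stable clusterings at a cost of about $1/\gamma$ in depth. Under Assumption 1, no parallel recovery algorithm has a smaller exponent. Under Assumption 2, even strong stability does not allow a subpolynomial dependence on $1/\gamma$.

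We have not determined the optimal exponent under strong stability. Our reduction for Theorem 3 also has superpolynomial size, so P-hardness under strong stability with margin $1/\operatorname{poly}(N)$ remains open.

## References

[1] N. Monath, A. Dubey, G. Guruganesh, M. Zaheer, A. Ahmed, A. McCallum, G. Mergen, M. Najork, M. Terzihan, B. Tjanaka, Y. Wang, and Y. Wu. Scalable hierarchical agglomerative clustering. *KDD*, 2021. arXiv:2010.11821.

[2] M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

[3] L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni, and J. Shi. Hierarchical agglomerative graph clustering in poly-logarithmic depth. *NeurIPS*, 2022. arXiv:2206.11654.

[4] M. Bateni, L. Dhulipala, K. N. Gowda, D. E. Hershkowitz, R. Jayaram, and J. Łącki. It's hard to HAC with average linkage! *ICALP*, 2024.

[5] M. Bateni, L. Dhulipala, W. Fletcher, K. N. Gowda, D. E. Hershkowitz, R. Jayaram, and J. Łącki. Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047, 2025.

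[6] M. Bateni, S. Behnezhad, M. Derakhshan, M. Hajiaghayi, R. Kiveris, S. Lattanzi, and V. Mirrokni. Affinity clustering: Hierarchical clustering at scale. *NeurIPS*, 2017.

[7] S. Kushagra, S. Samadi, and S. Ben-David. Finding meaningful cluster structure amidst background noise. *ALT*, 2016.

[8] R. E. Ladner. The circuit value problem is log space complete for P. *SIGACT News*, 1975.

[9] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 1977.

[10] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 1985.

[11] A. Condon. A theory of strict P-completeness. *Computational Complexity*, 1994.

[12] R. J. Lipton and R. Williams. Amplifying circuit lower bounds against polynomial time, with applications. *Computational Complexity*, 2013.

[13] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 1982.

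[14] L. Babai, L. Fortnow, L. A. Levin, and M. Szegedy. Checking computations in polylogarithmic time. *STOC*, 1991.

[15] P. Gemmell and M. Sudan. Highly resilient correctors for polynomials. *Information Processing Letters*, 1992.

[16] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. *STOC*, 2008.

## Appendix A: Proofs

We use two standard facts.

- Evaluating a topologically ordered Boolean circuit with constant inputs is P-complete under logarithmic-space reductions [8].
- Suppose a circuit has fan-in two and depth $D$, its gates have $O(\lambda)$-bit names, and its wiring and inputs are computable in space $S$. Then depth-first search evaluates it in space $O(D\lambda+S)$; see [9].

### A.1 Proof of Theorem 1

Fix a $\gamma$-weakly stable partition $\mathbb S^\star$. A *fragment* is a nonempty proper subset of one of its clusters. A partition is *compatible* if each part is a fragment or a union of target clusters.

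**Lemma 1.** *Let $\nu$ be the least linkage between two parts of a compatible partition. If a part $A$ is a fragment of $C$, and a part $B$ is not contained in $C$, then $d(A,B)\ge(1+\gamma)\nu$.*

*Proof.* The set $C\setminus A$ is a union of parts, so $d(A,C\setminus A)\ge\nu$. If $B$ is a fragment of $C'$, then likewise $d(B,C'\setminus B)\ge\nu$, and Definition 2 gives the claim. Otherwise $B$ is a union of clusters $C'\ne C$. Each satisfies $d(A,C')\ge(1+\gamma)d(A,C\setminus A)$, and we average over them. ∎

Put $\tau_0=d_{\min}/(1+\gamma)$. When SCC first uses $\tau_i$, all linkages exceed $\tau_{i-1}$. This persists under merging, because new linkages are averages of old ones. While the partition is compatible, Lemma 1 therefore places every linkage between a fragment and a part outside its cluster above $\tau_i$.

By induction, fragments merge only with fragments of the same cluster, and the partition stays compatible. Since $\tau_L\ge d_{\max}$, the last partition is $\{X\}$, which has no fragments. So every target cluster is a part at some time.

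To count rounds, fix a threshold $\tau$ and call a part *active* if another part is within linkage $\tau$. An inactive part is not merged, and by averaging it stays inactive. Every active part is merged with another. The number of active parts thus at least halves in each round, and $\tau$ is used at most $1+\log N$ times.

On narrow inputs $L=O(1/\gamma)$. A round consists of rational arithmetic, comparisons and connected components. All of these have uniform circuits of polynomial size and depth $\operatorname{polylog}(N/\gamma)$. ∎

### A.2 Proof of Proposition 1

Let $\alpha=1+\gamma$. Take points $p_1<\dots<p_{2k}$ with $p_{j+1}-p_j=\alpha^j$, and clusters $C_i=\{p_{2i-1},p_{2i}\}$. Then $\Delta\le\alpha^{2k}/\gamma\le\alpha^{3k}$.

To check stability, let $A\subseteq C_i$ and $A'\subseteq C_j$ with $i<j$. If $A\ne C_i$, then $d(A,A')\ge\alpha^{2i}=\alpha\,d(A,C_i\setminus A)$. If $A=C_i$ and $A'\ne C_j$, then
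$$d(A,A')\ge\alpha^{2j-3}(\alpha+\tfrac12)\ge\alpha^{2j}=\alpha\,d(A',C_j\setminus A'),$$
because $\alpha^3\le\alpha+\frac12$ for $1\le\alpha\le1.1$.

Fix $i<k$. The points $p_{2i}$ and $p_{2i+1}$ remain singletons until the first threshold $\tau\ge\alpha^{2i-1}$. Such a threshold must exist if $C_i$ is recovered. If $\tau\ge\alpha^{2i}$, its first round joins $p_{2i+1}$ to its nearest neighbor $p_{2i}$, and $C_i$ is never formed. So each of the $k-1$ disjoint intervals $[\alpha^{2i-1},\alpha^{2i})$ contains a threshold. ∎

### A.3 Proof of Theorem 2 and Corollary 1

In a *signed circuit*, each gate has at most two incoming and two outgoing wires. A positive wire carries the value of its source, and a negative wire carries the negation. A gate is true exactly when all its incoming wires carry true; in particular, a gate with none is true.

De Morgan's laws and binary copying trees turn a circuit with constant inputs, size $n$ and depth $D$ into a signed circuit of size $O(n)$ and depth $O(D\log n)$. The conversion takes logarithmic space.

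**Lemma 2.** *Suppose a signed circuit has $n$ gates, with labels $\ell(g)\in\{1,\dots,D\}$ that strictly increase along wires, where $D\le n$. In logarithmic space one can build a narrow input with $N=\Theta(n)$ and $1/\gamma=\Theta(D)$. It has a $\gamma$-weakly stable partition $\mathbb S^\star$ into clusters of at most three points. Each gate has a designated triple, which belongs to a hierarchy recovering $\mathbb S^\star$ if and only if the gate is true.*

*Proof.* **The graph.** We build a graph whose edges have integer *times* $t(e)$. For a gate $g$, put $t_g=7\ell(g)$ and create a triangle $x_g,u_g,v_g$. The edges $x_gu_g$ and $x_gv_g$ have time $t_g$, and $u_gv_g$ has time $t_g+4$. Call $u_g$ and $v_g$ *ports*, and give each outgoing wire its own port.

A wire from $g$ to $g'$ becomes a path from its port to $x_{g'}$, through new interior vertices. The path has three edges if the wire is positive and two if it is negative.

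- The first edge has time $t_g+3$.
- The middle edge, if present, has time $t_g+4$.
- The last edge has time $t_{g'}-2$ or $t_{g'}-1$. Two wires into the same gate get different times.

Times strictly increase along each path and are at most $T=7D+4$. Every degree is at most four. The only triangles are the gate triangles.

**The points.** For each edge $e$, create $50T-t(e)$ coordinates that equal one at its two ends and zero elsewhere. Add private coordinates until every point has exactly $250T$ ones. The squared distances are
$$d(x,y)=\begin{cases}400T+2t(xy)&\text{if }xy\text{ is an edge},\\ 500T&\text{otherwise.}\end{cases}$$
With $\gamma=1/(500T)$, this input is narrow. Building it does not require the values of the gates.

**The target.** The triangle of each true gate is a cluster. On each wire leaving a false gate, the first edge is a cluster. On each positive wire leaving a true gate, the middle edge is a cluster.

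At this stage, the last interior vertex of a wire is uncovered exactly when the wire carries false. A false gate $g$ has at least one such incoming wire. Among the last edges of these wires, make the earliest a cluster; it contains $x_g$. All remaining vertices are singletons.

If $g$ is false, the pair containing $x_g$ meets the triangle of $g$ and neither set contains the other. The triangle then cannot be in a hierarchy that recovers $\mathbb S^\star$. This proves the claim about triples.

**Stability.** Let $\rho(x)$ be the average time of the edges from $x$ to the rest of its cluster, with $\rho(x)=\infty$ for a singleton. We claim that an edge $xy$ between different clusters either joins two singletons or satisfies
$$\min\{\rho(x),\rho(y)\}\le t(xy)-1.\tag{1}$$
There are five cases.

- For $x_gu_g$ or $x_gv_g$, the gate $g$ is false, so $\rho(x_g)\le t_g-1$.
- For $u_gv_g$, the gate $g$ is false. Each port is a singleton or has $\rho=t_g+3$.
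- For the first edge of a wire, the source $g$ is true, so the port has $\rho=t_g+2$.
- For a middle edge, the source is false, so the preceding edge is a cluster.
- For a last edge, either the preceding edge is a cluster, or an earlier last edge into the same gate is a cluster.

Now take $A\subseteq C$ and $A'\subseteq C'$ as in Definition 2. Clusters are cliques, so the minimum in that definition is at most $402T$. If $A$ and $A'$ are adjacent single points, (1) shows that $d(A,A')$ exceeds the minimum by at least $2$. This suffices, since $402T\gamma<2$.

In every other case, $A\times A'$ contains a non-edge. Otherwise some triangle would have exactly two vertices in one cluster, and no gate triangle does. Since $|A||A'|\le9$,
$$d(A,A')\ge400T+100T/9>(1+\gamma)\,402T.\qquad∎$$

Labeling the gates by their positions in a topological order gives the P-hardness statement.

For the depth bound, suppose an algorithm with the stated depth exists. Let $Q$ be a circuit with constant inputs, size at most $n$ (where $n\ge4$) and depth $D$. Convert it to a signed circuit. Label each gate by the number of gates on a longest path ending there, which takes space $O(\log^2 n)$. Lemma 2 gives an instance with $N=O(n)$ and $1/\gamma=O(D\log n)$.

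Let $\Phi(Q)$ be the recovery circuit with this instance as its constant input, followed by a test for the triple of the output gate. Then $\Phi(Q)$ has the same value as $Q$ and is computable in space $O(\log^2n)$. For some constant $a\ge2$,
$$\operatorname{size}\Phi(Q)\le n^a,\qquad \operatorname{depth}\Phi(Q)\le D^{1-\varepsilon}(\log n)^a.$$

Apply $\Phi$ a total of $k=\lceil\varepsilon^{-1}\ln\log n\rceil$ times. Every circuit obtained has size at most $2^\lambda$, where $\lambda=a^k\log n=\operatorname{polylog}n$. The depths satisfy $D_{i+1}\le D_i^{1-\varepsilon}\lambda^a$ and $D_0\le n$. Since $(1-\varepsilon)^k\le1/\log n$,
$$D_k\le n^{(1-\varepsilon)^k}\lambda^{a/\varepsilon}\le2\lambda^{a/\varepsilon}.$$

Any bit of the description of $\Phi^k(Q)$ can be computed in space $O(k\lambda^2)$, by recomputing bits of the intermediate circuits when they are needed. Depth-first search therefore evaluates $\Phi^k(Q)$, and hence $Q$, in polylogarithmic space. This contradicts Assumption 1. ∎

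For Corollary 1, take $\eta=\gamma/2$. By Lemma 1, a $(1+\eta)$-approximate merge never joins a fragment to a part outside its cluster. Every $(1+\eta)$-approximate tree thus recovers every $\gamma$-weakly stable partition, and Theorem 2 applies. ∎

### A.4 Proof of Proposition 2

Both constructions for strong stability use a *hub*, a point $o$ that is close to all the others. Below, $w(A,B)$ denotes the **sum** of $w$ over $A\times B$.

**Lemma 3.** *Let $o\in C\subseteq X$. Let $w$ be a symmetric integer function on distinct pairs, with $|w|\le W$ for an integer $W$. Suppose that, for some $\theta$,*

- *(H1) $w(A,y)\le\theta$ whenever $o\in A\subseteq C$ and $y\notin C$;*
- *(H2) $w(C\setminus B,B)\ge(\theta+1)|B|$ for every nonempty $B\subseteq C\setminus\{o\}$.*

*Choose an integer $s\ge\max\{|C|,2\}$, and put $M=s(2W+1)$, $\gamma=1/(4sM)$ and*
$$d(x,y)=6M-2w(x,y)-2M\cdot\mathbf 1[o\in\{x,y\}].$$
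*Then $d_{\max}\le\min\{2d_{\min},1/\gamma\}$. The partition into $C$ and singletons is $\gamma$-strongly stable.*

*Proof.* Since $M\ge4W$, all dissimilarities lie in $[3.5M,6.5M]$. This gives the first claim.

Singleton clusters impose no condition. Take a nonempty $A\subsetneq C$, put $B=C\setminus A$, and let $y\notin C$. If $o\in A$, the hub terms cancel, and (H1) and (H2) give
$$d(A,y)-d(A,B)=\frac2{|A|}\left(\frac{w(A,B)}{|B|}-w(A,y)\right)\ge\frac2s.$$
If $o\in B$, then
$$d(A,y)-d(A,B)\ge\frac{2M}{|B|}-4W\ge2.$$
In both cases the difference exceeds $6.5M\gamma\ge\gamma\,d(A,B)$. ∎

**Lemma 4.** *Suppose a hierarchy contains $C\ni o$, and a set $Z$ satisfies $Z\cap C=\{z^\star\}$. Then $z^\star$ is the only $z\in Z$ for which some member contains $o$ and meets $Z$ in exactly $\{z\}$.*

*Proof.* The member $C$ works for $z^\star$. A member that worked for $z\ne z^\star$ would meet $C$ at $o$, contain $z\notin C$, and omit $z^\star\in C$. It would be neither nested with $C$ nor disjoint from it. ∎

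Given a circuit, compute each gate together with its negation. This yields, in logarithmic space, a monotone circuit with constant inputs and two output gates. Exactly one of the two is true, and which one determines the original value.

Number the gates, including the constants, $1,\dots,n$ in topological order. Put $\sigma_j=10^{n-j}$. The points are the gates and a hub $o$, and $C$ consists of $o$ and the true gates. Each wire into gate $j$ adds $4\sigma_j$ to the weight between its ends. Other pairs of gates have weight zero. Set
$$w(o,j)=\begin{cases}-6\sigma_j&\text{for an AND gate},\\-2\sigma_j&\text{for an OR gate or a false constant},\\+2\sigma_j&\text{for a true constant.}\end{cases}$$

We verify (H1) and (H2) with $\theta=0$. A false gate $j$ receives at most $-2\sigma_j$ from the hub and any of its true inputs together. Its outgoing wires contribute at most $8\sum_{i>j}\sigma_i<\sigma_j$. This proves (H1).

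For (H2), let $j$ be the first gate of $B$. The hub and all true inputs of $j$ lie in $C\setminus B$, so $w(C\setminus B,j)\ge2\sigma_j$. Every later $i\in B$ has $w(C\setminus B,i)\ge-6\sigma_i$. Hence
$$w(C\setminus B,B)-|B|\ge\sigma_j-7\sum_{i>j}\sigma_i>0.$$

Apply Lemma 3 with $s=n+1$ and $W=10^n$. The resulting $d$ is a metric because $\Delta\le2$. Lemma 4, with $Z$ the two output gates, reads off the value. ∎

### A.5 Proof of Theorem 3

We write circuit evaluation as a NAND program of length $n$:
$$v_0=1,\qquad v_t=1-v_{i(t)}v_{j(t)}\quad(1\le t\le n),\qquad i(t),j(t)<t.$$
The task is to compute $v_n$.

**Lemma 5.** *Let $h\ge2$ and $m\ge1$ be integers with $h^m>n$. Put $\kappa=2mh$, and let $q$ be the least prime with $q-2\ge(4\kappa+1)n$. Each NAND program of length $n$ yields a narrow input with*
$$N\le q^{2\kappa},\qquad 1/\gamma\le q^{7m},$$
*and a $\gamma$-strongly stable partition of it. Each dissimilarity is computable from the program in space $O(\kappa\log q)$. Within the same space, $v_n$ can be read from any hierarchy that recovers the partition.*

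*Proof.* **Encoding the computation.** Work over $\mathbb F=\mathbb F_q$. Put $\mathbb F^\circ=\mathbb F\setminus\{0,1\}$ and $\mu=q-2$.

For $0\le t\le n$, let $\iota_t\in\{0,\dots,h-1\}^m\subseteq\mathbb F^m$ list the base-$h$ digits of $t$. Let $\chi_t$ be the polynomial, of degree less than $h$ in each variable, that is one at $\iota_t$ and zero on the rest of this grid. The state after step $t$ is encoded by
$$P_t=\sum_{l=0}^{t}v_l\chi_l.$$
In particular, $P_0=\chi_0$ is known without running the program.

For $1\le t\le n$ and $u\in\mathbb F^m$, define a curve through the two inputs of step $t$:
$$\pi_{t,u}(r)=(1-r)\,\iota_{i(t)}+r\,\iota_{j(t)}+r(r-1)\,u.$$
For each $r\in\mathbb F^\circ$, the map $u\mapsto\pi_{t,u}(r)$ is a bijection of $\mathbb F^m$. The restriction of any $P_l$ or $\chi_l$ to such a curve has degree at most $\kappa$.

Given $t$, $u$ and a univariate polynomial $p$ of degree at most $\kappa$, define
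$$p^+=p+\big(1-p(0)p(1)\big)\,(\chi_t\circ\pi_{t,u}).$$
This update has two properties.

- *It is correct.* If $p=P_{t-1}\circ\pi_{t,u}$, then $p(0)=v_{i(t)}$ and $p(1)=v_{j(t)}$. Hence $p^+=P_t\circ\pi_{t,u}$.
- *It is injective.* The polynomial $\chi_t$ vanishes at $\iota_{i(t)}$ and $\iota_{j(t)}$. So $p^+(0)=p(0)$ and $p^+(1)=p(1)$, and the added term can be computed from $p^+$.

**The points.** A *claim* is a triple $[t,z,\xi]$ with $0\le t\le n$, $z\in\mathbb F^m$ and $\xi\in\mathbb F$. Its *level* is $t$, and it is *true* if $P_t(z)=\xi$. Give each claim its own coordinate, with unit vector $e[t,z,\xi]$.

The dataset consists of a hub $o$ and all triples $(t,u,p)$ with $1\le t\le n$, $u\in\mathbb F^m$ and $\deg p\le\kappa$. Assign them the vectors
$$\phi(t,u,p)=\sum_{r\in\mathbb F^\circ}\Big(e\big[t-1,\pi_{t,u}(r),p(r)\big]+e\big[t,\pi_{t,u}(r),p^+(r)\big]\Big),$$
$$\phi(o)=\mu\sum_{z\in\mathbb F^m}e\big[0,z,P_0(z)\big].$$
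Repeated summands count with multiplicity. Put $w(x,y)=\langle\phi(x),\phi(y)\rangle$.

All entries of these vectors lie between $0$ and $\mu$, and the entries of a non-hub vector sum to $2\mu$. So $0\le w\le W:=2\mu^2$ on distinct pairs.

**The target.** Call $(t,u,p)$ *true* if $p=P_{t-1}\circ\pi_{t,u}$. Let $V_t$ be the set of true points with first entry $t$, and let $V_0=\{o\}$. The target cluster is
$$C=V_0\cup\dots\cup V_n,\qquad s=|C|=nq^m+1.$$
All other points are singletons.

Let $\Sigma_t=\sum_{x\in V_t}\phi(x)$. By correctness of the update, true points use only true claims. By the bijections above, each $z$ equals $\pi_{t,u}(r)$ for exactly $\mu$ pairs $(u,r)\in\mathbb F^m\times\mathbb F^\circ$. This gives the following description.

> (∗) For $t\ge1$, the vector $\Sigma_t$ equals $\mu$ on each true claim of level $t-1$ or $t$, and zero elsewhere. The vector $\Sigma_0$ equals $\mu$ on each true claim of level $0$, and zero elsewhere.

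**Condition (H1).** Let $y=(t,u,p)\notin C$. Then $p\ne P_{t-1}\circ\pi_{t,u}$. By injectivity, also $p^+\ne P_t\circ\pi_{t,u}$. Distinct polynomials of degree at most $\kappa$ agree in at most $\kappa$ places. So at most $2\kappa$ summands of $\phi(y)$ are true claims.

By (∗), the vector $\sum_{x\in C}\phi(x)$ vanishes on false claims and is at most $2\mu$ on true ones. Since $w\ge0$, every $A\subseteq C$ satisfies
$$w(A,y)\le w(C,y)\le4\kappa\mu=:\theta.$$

**Condition (H2).** By (∗), each $x\in V_t$ with $t\ge1$ has $w(x,V_{t-1})=\mu^2$. If also $t<n$, then $w(x,V_{t+1})=\mu^2$.

Take a nonempty $B\subseteq C\setminus\{o\}$ and put $B_t=B\cap V_t$, so that $B_0=\emptyset$. For $1\le t\le n$,
$$w(V_{t-1}\setminus B,\,B_t)=\mu^2|B_t|-w(B_{t-1},B_t)\ge\mu^2\big(|B_t|-|B_{t-1}|\big).$$
Choose $t^\star$ maximizing $|B_t|$ and sum over $1\le t\le t^\star$. The right side telescopes. The left side counts distinct pairs in $(C\setminus B)\times B$, and all other pairs have nonnegative weight. Therefore
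$$w(C\setminus B,B)\ge\mu^2|B_{t^\star}|\ge\frac{\mu^2}{n}|B|\ge(4\kappa+1)\mu|B|\ge(\theta+1)|B|.$$

**The distances.** Lemma 3 now applies with $M=s(4\mu^2+1)$. The hub vector has squared norm $\mu^2q^m\le M$, and every other vector has squared norm at most $2\mu^2$. Add private coordinates equal to one until the hub has squared norm $M$ and every other point has squared norm $3M$. The squared distances are then exactly those of Lemma 3. So the input is narrow and the target is $\gamma$-strongly stable.

Since $q\ge19$, $q>n$ and $\kappa\ge4m$,
$$1/\gamma=4s^2(4\mu^2+1)\le16q^{2m+4}\le q^{7m},\qquad N=1+nq^{m+\kappa+1}\le q^{2\kappa}.$$

**Computing and decoding.** A point has a name of $O(\kappa\log q)$ bits. To compute $w(x,y)$, loop over the summands of the two vectors and count coincidences. This requires only evaluating $p$, $\pi_{t,u}$ and the product formula for $\chi_t$, all in space $O(\kappa\log q)$. It does not use $v_1,\dots,v_n$.

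Finally, the set $Z=\{(n,0,p):\deg p\le\kappa\}$ contains exactly one true point. Lemma 4 identifies it by a search over $Z$ and the members of the hierarchy. Its polynomial gives $v_n=1-p(0)p(1)$. ∎

We now prove Theorem 3. By Bertrand's postulate, $q=O(mhn)$, and by Lemma 5, $\log(N/\gamma)=O(\kappa\log q)$. Suppose the recovery circuit for this input has depth $D$. Evaluating its output bits by depth-first search, as they are needed, computes $v_n$ in space
$$O\big((D+1)\,\kappa\log q\big).\tag{2}$$

*Part 1.* Take $h=2$ and $m=\lceil\log(n+1)\rceil$. Then $\kappa\log q=O(\log^2n)$. If $D=\operatorname{polylog}(N/\gamma)$, the bound (2) is polylogarithmic in $n$. This contradicts Assumption 1.

*Part 2.* Logarithmic-space reductions increase lengths only polynomially. So Assumption 2 gives an $\varepsilon\in(0,1)$ such that NAND programs of length $n$ cannot be evaluated in space $O(n^\varepsilon)$. Given $c$, set
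$$m=\left\lceil\frac{4(c+1)}{\varepsilon}\right\rceil,\qquad h=\lfloor n^{1/m}\rfloor+1,\qquad\beta=\frac{\varepsilon}{28m}.$$
For large $n$ we have $q\le n^2$. Hence $\gamma^{-\beta}\le n^{14m\beta}=n^{\varepsilon/2}$ and $\kappa\log q=O(n^{1/m}\log n)$. If $D=O(\gamma^{-\beta}\log^c(N/\gamma))$, then (2) is
$$O\Big(n^{\varepsilon/2}\big(n^{1/m}\log n\big)^{c+1}\Big)=O\big(n^{3\varepsilon/4}\log^{c+1}n\big)=O(n^\varepsilon),$$
which contradicts the choice of $\varepsilon$. ∎
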